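# Complexity Lower Bounds for Sequential Optimality Conditions of Cardinality-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang, Xue and Xu added sign requirements to CC-AM-stationarity. They obtained a stronger necessary optimality condition, CC-PAM-stationarity, and a weaker constraint qualification, CC-PAM-regularity. We ask whether these can be replaced by notions that are at least as good and can be checked efficiently at a given rational point. For quadratic constraints we prove two lower bounds that assume nothing about the form of the replacement.

First, every condition that holds at all strict local minimizers and implies CC-PAM-stationarity is at least as hard to decide as PosSLP and the P-matrix linear complementarity problem. No polynomial algorithm is known for either problem. If a quartic constraint is allowed, this bound extends to conditions that only imply CC-AM-stationarity. Second, every constraint qualification implied by CC-PAM-regularity is coNP-hard. In contrast, for quadratic constraints, CC-AM-regularity implies a constraint qualification that is decidable in randomized polynomial time.

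Finally, CC-PAM-stationarity itself is decidable in polynomial time for one quadratic constraint and is NP-complete for any fixed number greater than one. For every fixed number, both CC-AM-stationarity and a necessary condition strictly stronger than CC-PAM-stationarity are decidable in polynomial time.

## 1 Introduction

Cardinality-constrained optimization problems (CCOP) arise in portfolio selection, sparse regression and signal recovery. Much of their optimality theory grew out of the continuous relaxation of Burdakov, Kanzow and Schwartz [10], which leads to CC-M-stationarity. This condition can be checked by one linear program, but a local minimizer need not satisfy it unless a constraint qualification holds.

Sequential optimality conditions remove the need for a constraint qualification. For nonlinear programming, the basic one is the approximate KKT condition (AKKT) [4]. Its positive variant (PAKKT) [3] adds sign requirements related to quasinormality [9]. For CCOP, analogues of AKKT were given by Krulikovski, Ribeiro and Sachine [19] and by Kanzow, Raharja and Schwartz [17], who introduced CC-AM-stationarity and CC-AM-regularity. Pang, Xue and Xu [23] then introduced CC-PAM-stationarity, which leaves fewer candidates for a minimizer, and the associated CC-PAM-regularity.

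It is classical that recognizing a local minimizer is coNP-hard [22]. More recent hardness results concern computing KKT points [14], approximating critical points of polynomials [1], and testing stationarity of piecewise affine functions [26]. These results do not exclude a cheap test that accepts all local minimizers and only CC-PAM-stationary points. Indeed, in the classical hard instances the constraints are linear or absent, so the KKT test does exactly this. Does such a test exist for nonlinear constraints? We know of no published lower bound for this question. Our contributions are the following.

- **Optimality conditions.** We reduce PosSLP and the P-matrix linear complementarity problem to distinguishing strict local minimizers from points that are not CC-PAM-stationary. The objective is linear and the constraints are quadratic. With one quartic constraint, the same holds for CC-AM-stationarity (Theorem 3.1). So no condition in between is decidable in polynomial time, unless both problems are.

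- **Constraint qualifications.** For quadratic constraints, every constraint qualification implied by CC-PAM-regularity is coNP-hard (Theorem 4.1). On the same class, CC-AM-regularity implies a constraint qualification in BPP. There is also a necessary condition implying CC-AM-stationarity that is decided by polynomially many linear programs, although we do not bound their bit size (Theorem 4.2).

- **A fixed number of quadratic constraints.** Here CC-PAM-stationarity is in P for one constraint and NP-complete for two or more. Yet it lies between two necessary conditions that are both in P (Theorem 5.1). The hardness comes from the sign requirements on the multipliers of the zero components.

Sect. 2 collects definitions and known facts. Sects. 3–5 prove the three groups of results, and Sect. 6 discusses their scope.

*Notation:* $I_0(x)=\{j:x_j=0\}$ and $I_\pm(x)=\{j:x_j\ne0\}$. The vector of ones is $e$, and $e_t$ is the unit vector of a coordinate $t$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_0$ counts nonzero entries. $P_V$ is the orthogonal projection onto a subspace $V$, and $P_J$ is the projection onto the coordinates in an index set $J$. Powers of vectors are componentwise. The positive constants $C,c_0$ may depend on the instance and change from line to line.

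## 2 Preliminaries

We consider the problem
$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad\|x\|_0\le\kappa, \tag{1}$$
where $x\in\mathbb R^n$ and $\kappa<n$. An *instance* consists of $\kappa$, polynomials $f,g,h$ of bounded degree with rational coefficients, and a rational feasible point $x^*$. "Quadratic" means of degree at most two. Complexity is measured in the bit model unless stated otherwise.

Put $S=I_\pm(x^*)$, $Z=I_0(x^*)$, $b=\nabla f(x^*)$ and $d=x-x^*$. Let $c_i(d)$ be the equality constraints and the inequality constraints active at $x^*$. We call all of these *active*. Let $\mathcal N$ be the cone of multipliers $\nu$ that are nonnegative on the inequalities, and set
$$a(\nu)=\sum_i\nu_i\nabla c_i(0),\qquad r(\nu,d)=b+\sum_i\nu_i\nabla c_i(d).$$

**Definition 2.1** [10, 17, 23] The point $x^*$ is

1. *CC-M-stationary* if $r_S(\nu,0)=0$ for some $\nu\in\mathcal N$;
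2. *CC-AM-stationary* if there are $d^k\to0$, $\nu^k\in\mathcal N$ and $\gamma^k\in\mathbb R^n$ with $\gamma^k_S=0$ and $r(\nu^k,d^k)+\gamma^k\to0$;
3. *CC-PAM-stationary* if such a sequence can be chosen so that $(\nu^k,\gamma^k)/\|(1,\nu^k,\gamma^k)\|_\infty$ has a limit $(\tilde\nu,\tilde\gamma)$ and
$$\nu_i^kc_i(d^k)>0\ \text{ if }\tilde\nu_i\ne0,\qquad \gamma_j^kd_j^k>0\ \text{ if }\tilde\gamma_j\neq0 .$$

A *constraint qualification* (CC-CQ) is any property of $(g,h,\kappa,x^*)$ under which $x^*$ is CC-M-stationary for every $C^1$ objective that it locally minimizes. Of the two regularity conditions we need only the following facts.

**Proposition 2.1**

1. [23, Theorems 3.1 and 4.1] Local minimizers and CC-M-stationary points are CC-PAM-stationary.
2. [23, Theorem 4.1] CC-PAM-regularity holds at $x^*$ if and only if, for every $C^1$ objective, CC-PAM-stationarity of $x^*$ implies CC-M-stationarity.
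3. [17] Under CC-AM-regularity, CC-AM-stationarity implies CC-M-stationarity for every $C^1$ objective.

It is convenient to eliminate $\gamma^k$.

**Lemma 2.1** *Suppose that $x^*$ is not CC-M-stationary. Then it is CC-PAM-stationary if and only if there are $d^k\to0$ and $\nu^k\in\mathcal N$ such that*
$$\|\nu^k\|\to\infty,\qquad \nu^k/\|\nu^k\|\to\bar\nu,\qquad r_S(\nu^k,d^k)\to0, \tag{2}$$
$$\bar\nu_ic_i(d^k)>0\ \text{ if }\bar\nu_i\ne0,\qquad a_j(\bar\nu)\,d_j^k\le0\ \text{ for all }j. \tag{3}$$
*Moreover, (2) implies $a_S(\bar\nu)=0$.*

*Proof* The last claim follows by dividing $r_S$ by $\|\nu^k\|$.

In a CC-PAM sequence, a bounded subsequence of $\nu^k$ would give CC-M-stationarity. So (2) holds along a subsequence. Then $\gamma^k/\|\nu^k\|\to-a(\bar\nu)$, and $(\tilde\nu,\tilde\gamma)$ is a positive multiple of $(\bar\nu,-a(\bar\nu))$. This gives (3) for large $k$.

Conversely, replace $d^k$ by $d^k-\epsilon_ka(\bar\nu)$, with $\epsilon_k\downarrow0$ so small that (2) and the strict inequalities in (3) persist. Now $a_j(\bar\nu)d_j^k<0$ whenever $a_j(\bar\nu)\ne0$. The choice $\gamma^k=-P_Zr(\nu^k,d^k)$ gives a CC-PAM sequence for large $k$. ∎

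We reduce from three problems.

- **PosSLP** [2]. A straight-line program starts from $1$ and computes an integer $N$ using $+,-,\times$. Decide whether $N>0$. This problem captures polynomial-time computation with unit-cost exact arithmetic [2]. Conditional evidence for its hardness is given in [11].
- **P-LCP.** We are given an integer vector $q$ and an integer matrix $M$ whose principal minors are promised to be positive. Find the unique $z^*\ge0$ with $y^*=Mz^*+q\ge0$ and $z^{*T}y^*=0$ [13]. Simple stochastic games reduce to this problem [15]. The support of $z^*$ determines $z^*$ through a linear system, so it suffices to be able to decide whether $z_1^*>0$.
- **Exact Cover.** Given a 0/1 matrix $A$ with $L$ columns, decide whether $Ay=e$ has a solution $y\in\{0,1\}^L$. This is NP-complete [18].

We also use three standard facts.

- **(F1)** If $\phi$ is a polynomial with $\phi(0)=0$, then $|\phi|^\theta\le C\|\nabla\phi\|$ near $0$ for some $\theta<1$ [20].
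- **(F2)** A first-order sentence over the reals with a fixed number of quantified variables can be decided in time polynomial in its length and its degrees [8].
- **(F3)** An algorithm that makes polynomially many rational arithmetic operations and tests for equality with zero can be simulated in BPP. One stores numerators and denominators as straight-line programs and tests them modulo random primes [2, 25].

## 3 A Lower Bound for Optimality Conditions

We first encode the answer to a decision problem in the behaviour of one polynomial near the origin.

**Definition 3.1** Let $\phi(t,v)$, with $t\in\mathbb R$, be a polynomial without constant or linear terms. We call $\phi$

- *blocking* if $\phi(t,v)>0$ for all small $(t,v)\ne0$ with $t\ge0$;
- *open* if $\partial_t\phi\le C\|\nabla_v\phi\|$ in a full neighbourhood of $0$.

By the chain rule, both properties are invariant under local diffeomorphisms $(t,v)\mapsto(t,\xi)$ that fix $0$. If $\phi$ is open, then
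$$\text{there are no }\lambda_k\ge0\text{ and }w^k\to0\text{ with }\lambda_k\nabla\phi(w^k)\to e_t. \tag{4}$$

**Example 3.1** The polynomial $v^2+t^3$ is blocking, and $v^2-t^3$ is open. For the problem $\min\{-t:\phi\le0\}$, the origin is a strict local minimizer in the first case. It is not even an AKKT point in the second.

The next two lemmas hide the sign in this example inside a computation.

**Lemma 3.1** *From a straight-line program for $N$ one can compute in polynomial time a polynomial $\phi$ of degree at most four that is blocking if $N>0$ and open otherwise.*

*Proof* Replacing $N$ by $2N-1$, we may assume $N\ne0$. Let the program compute $N_0=1,N_1,\dots,N_L=N$. Put $u_0=u_0'=t$, and introduce variables $u_i,u_i'$ for $1\le i\le L$. To the step $N_i=N_jN_k$ attach the residual $u_i-u_ju_k$. To the step $N_i=N_j\pm N_k$ attach $u_i-(u_ju_k'\pm u_ku_j')$. In both cases also attach $u_i'-u_j'u_k'$. Let $\xi$ be the vector of all residuals, and define
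$$\phi=\|\xi\|^2+t\,u_Lu_L'.$$

The map $(t,u,u')\mapsto(t,\xi)$ is triangular and has a polynomial inverse. On $\xi=0$, induction gives $u_L=Nt^D$ and $u_L'=t^D$ for some $D\ge1$. Hence, in the coordinates $(t,\xi)$,
$$\phi=\|\xi\|^2+Nt^{2D+1}+t^{D+1}R_1+tR_2,$$
where every monomial of the polynomial $R_i$ has degree at least $i$ in $\xi$.

If $N>0$, Young's inequality gives $\phi\ge\frac12\|\xi\|^2+Nt^{2D+1}-Ct^{2D+2}$ near $0$. So $\phi$ is blocking.

If $N\le-1$, then near $0$
$$\partial_t\phi=(2D+1)Nt^{2D}+O(|t|^D\|\xi\|+\|\xi\|^2)\le-t^{2D}+C\|\xi\|^2 .$$
Also $\nabla_\xi\phi=2\xi+O(|t|^{D+1}+|t|\|\xi\|)$, so $\|\xi\|\le\|\nabla_\xi\phi\|+C|t|^{D+1}$. Together these give $\partial_t\phi\le C\|\nabla_\xi\phi\|^2$ near $0$. So $\phi$ is open. ∎

**Lemma 3.2** *From an instance of P-LCP one can compute in polynomial time a polynomial $\phi$ of degree at most seven that is blocking if $z_1^*>0$ and open otherwise.*

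*Proof* Let $M$ be $s\times s$, let $H\ge1$ bound the absolute values of the entries of $M$ and $q$, and put $\Delta=s!H^s$. By Cramer's rule, the nonzero entries of $z^*$ and $y^*$ lie in $[1/\Delta,\Delta]$.

As in the error bound of Chen and Xiang [12], consider $I-D+DM$ for diagonal $D$ with entries in $[0,1]$. Its determinant is affine in each $D_{ii}$, and at each vertex of the cube it is $1$ or a principal minor of $M$. So the determinant is at least $1$, and the cofactor formula gives
$$\|(I-D+DM)^{-1}\|_\infty\le\Delta. \tag{5}$$

*Step 1: a cubic system.* Take the least $k$ with $K=3^k\ge9\Delta^5$. For $v=(v^1,\dots,v^k)\in(\mathbb R^s)^k$ define
$$F^j(v)=(v^j)^3-v^{j+1}\quad(j<k),\qquad F^k(v)=(v^k)^3+\Delta M(e+v^1)+q .$$
A vector $\zeta$ in the kernel of $F'(v)$ is determined by its block $\zeta^1$. This block satisfies $(D'+\Delta M)\zeta^1=0$ for a nonnegative diagonal matrix $D'$. Expansion in principal minors gives $\det(D'+\Delta M)>0$, so $F'(v)$ is nonsingular everywhere.

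The map $F$ is proper, because $F(v)-v^3$ is affine. By Hadamard's global inverse function theorem, $F$ has exactly one zero $\bar v$.

*Step 2: the zero approximates $z^*$.* Put $z=\Delta(e+\bar v^1)$ and $y=Mz+q$. Then $y_i=\chi(z_i)$, where $\chi(\zeta)=(1-\zeta/\Delta)^K$ is decreasing on $\mathbb R$. Let $\eta=1/(3\Delta^2)$. Bernoulli's inequality gives $\chi(-\eta)\ge1/\eta$, and hence $\chi(\eta)\le1/\chi(-\eta)\le\eta$.

For each $i$ there is $z_i'$ with
$$|z_i'-z_i^*|\le\eta,\qquad|\chi(z_i')-y_i^*|\le\eta.$$
Indeed, if $y_i^*=0$, take $z_i'=\max\{z_i^*,\eta\}$. If $y_i^*>0$, then $z_i^*=0$ and $y_i^*\in[\eta,1/\eta]$, so some $z_i'\in[-\eta,\eta]$ has $\chi(z_i')=y_i^*$.

Since $\chi$ decreases, we can choose $D_{ii}\in[0,1]$ with
$$(1-D_{ii})(z_i-z_i')+D_{ii}(y_i-\chi(z_i'))=0 .$$
Then $\|(I-D+DM)(z-z^*)\|_\infty\le\eta$. By (5), $\|z-z^*\|_\infty\le1/(3\Delta)$. Therefore $\ell=z_1-1/(2\Delta)$ is positive if $z_1^*>0$ and negative otherwise.

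*Step 3: the polynomial.* Let $\Phi(t,v)=t^6\|F(v/t)\|^2$, which is a form of degree six. Define
$$\phi(t,v)=\Phi(t,v)+t^6\Big(\Delta(t+v_1^1)-\frac t{2\Delta}\Big).$$
This can be written down without knowing $\bar v$. For the analysis we use the coordinates $(t,\xi)$ with $\xi=v-t\bar v$, and we put $\varrho=\|(t,\xi)\|$. Then
$$\phi=\Phi+\ell t^7+\Delta t^6\xi_1^1 .$$
We claim that
$$\Phi\ge c_0\varrho^4\|\xi\|^2,\qquad\|\nabla_\xi\Phi\|\ge c_0\varrho^4\|\xi\|,\qquad|\partial_t\Phi|\le C\varrho^3\|\xi\|^2. \tag{6}$$

The last bound holds because every monomial of $\Phi$ has degree at least two in $\xi$. By homogeneity, it suffices to prove the other two on the unit sphere. Near $(\pm1,0)$ they hold because $\nabla_\xi^2\Phi(t,0)=2t^4F'(\bar v)^TF'(\bar v)$ is positive definite. Elsewhere $\Phi$ and $\nabla_\xi\Phi$ do not vanish. For $t\ne0$ this follows from Step 1, and for $t=0$ it holds because $\Phi$ is the sum of the sixth powers of the entries of $\xi$. Compactness now proves (6).

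If $\ell>0$, Young's inequality gives $\phi\ge\frac{c_0}2\varrho^4\|\xi\|^2+\ell t^7-Ct^8$. So $\phi$ is blocking.

Let $\ell<0$. Where $c_0\varrho^4\|\xi\|\ge2\Delta t^6$, we have
$$\|\nabla_\xi\phi\|\ge\tfrac{c_0}2\varrho^4\|\xi\|,\qquad\partial_t\phi\le C\varrho^4\|\xi\|.$$
At the remaining points $\|\xi\|=O(t^2)$, so $\partial_t\phi=7\ell t^6+O(|t|^7)\le0$ near $0$. Hence $\phi$ is open. ∎

Next we lower the degree. Let $\phi(w)=\sum_\alpha\phi_\alpha w^\alpha$, where $w=(t,v)$ and $2\le|\alpha|\le7$. Introduce a variable $p_\alpha$ for every multi-index in this range. There are polynomially many. For $|\beta|=1$, let $p_\beta$ stand for $w^\beta$. For each $\alpha$ fix a factorization $w^\alpha=w_{i(\alpha)}w^{\beta(\alpha)}$, and put
$$E_\alpha=p_\alpha-w_{i(\alpha)}p_{\beta(\alpha)},\qquad G=\sum_\alpha\phi_\alpha\,w_{i(\alpha)}p_{\beta(\alpha)} .$$

The map $(w,p)\mapsto(w,E)$ is a triangular change of coordinates. By induction, $p_\alpha-w^\alpha$ is a sum of terms $E_{\alpha'}$ multiplied by monomials in $w$ of degree $|\alpha|-|\alpha'|$. Thus the quadratic form $G$ satisfies
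$$G=\phi(w)+\sum_\alpha s_\alpha(w)E_\alpha, \tag{7}$$
where the $s_\alpha$ are explicit polynomials of degree at most five with $s_\alpha(0)=0$.

We define the *quadratic lift* of $\phi$ to be the system of inequalities
$$G+E_\alpha\le0\quad\text{for all }\alpha,\qquad G-\sum_\alpha E_\alpha\le0. \tag{8}$$
It is designed so that the sign requirements apply to all of its constraints at once.

**Lemma 3.3** *The gradients at $0$ of the functions in (8) have zero $w$-part, and their only linear dependencies are the multiples of $e$. Near $0$, the following hold.*

1. *If all these functions are nonpositive, then $\phi(w)\le0$ and $\|E\|\le C|\phi(w)|$.*
2. *If all are positive, then $\phi(w)>0$ and $\|E\|\le C\phi(w)$.*

*Proof* The gradients at $0$ are the unit vectors of the variables $p_\alpha$ and minus their sum. This gives the first claim.

The function $G$ is the mean of the functions in (8). If these all have the same weak sign, each of them is $O(|G|)$, and so $\|E\|\le C|G|$. Since $s_\alpha(0)=0$, (7) gives $|G-\phi(w)|\le\frac12|G|$ near $0$. Both assertions follow. ∎

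In this section and the next, constraints in $n-1$ variables are turned into an instance of (1) as follows. We add a variable that occurs in no function, take $x^*=(1,\dots,1,0)$ and $\kappa=n-1$, and write the constraints in $d=x-x^*$. Near $x^*$, the cardinality constraint just fixes the added variable at zero.

**Theorem 3.1** *Let $\mathcal T$ be any property of instances that holds whenever $x^*$ is a strict local minimizer.*

1. *If $\mathcal T$ implies CC-PAM-stationarity, then PosSLP and P-LCP reduce in polynomial time to deciding $\mathcal T$ on instances with a linear objective and quadratic inequality constraints.*
2. *If $\mathcal T$ implies CC-AM-stationarity, the same holds on instances with a linear objective and one inequality constraint of degree at most four.*

*Proof* Take $\phi$ from Lemma 3.1 or 3.2, and take the objective $-t$. We construct constraints for which $x^*$ is a strict local minimizer if $\phi$ is blocking, and fails the relevant stationarity condition if $\phi$ is open. Then $\mathcal T$ holds exactly when the answer to the original question is yes.

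(1) Use the constraints (8). Suppose that $\phi$ is blocking. By Lemma 3.3, a small feasible point with $t\ge0$ has $\phi(w)\le0$. Hence $w=0$, and then $E=0$. So $x^*$ is a strict local minimizer.

Suppose that $\phi$ is open and that $x^*$ is CC-PAM-stationary. It is not CC-M-stationary, because no constraint gradient at $0$ has a $t$-component. Take the sequence of Lemma 2.1. Since $a_S(\bar\nu)=0$, Lemma 3.3 shows that $\bar\nu$ is a positive multiple of $e$. By (3), all functions in (8) are positive at $d^k$. Lemma 3.3 and (F1) now give
$$\|E^k\|\le C\phi(w^k)=o(\|\nabla\phi(w^k)\|).$$

The gradient of the Lagrangian also tends to zero in the coordinates $(w,E)$. With $\Lambda_k=e^T\nu^k$, its $w$-part gives, by (7),
$$\Lambda_k\Big(\nabla\phi(w^k)+\sum_\alpha E_\alpha^k\nabla s_\alpha(w^k)\Big)\to e_t .$$
The sum is $o(\|\nabla\phi(w^k)\|)$. So $\Lambda_k\nabla\phi(w^k)$ is bounded and tends to $e_t$, contradicting (4).

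(2) Let $\hat s_\alpha$ be the linear form obtained from $s_\alpha$ by replacing each monomial $w^\beta$ by $p_\beta$. Then $\hat s=s(w)+B(w)E$ for an explicit polynomial matrix $B$. Put $K_0=1+\sum_{\alpha,\beta}|B_{\alpha\beta}(0)|$ and
$$\hat\phi=G-\hat s^TE+K_0\|E\|^2=\phi(w)+E^T(K_0I-B(w))E .$$
This polynomial has degree at most four in $(w,p)$. In the coordinates $(w,E)$, near $0$,
$$\hat\phi\ge\phi+\tfrac12\|E\|^2,\qquad\|\nabla_E\hat\phi\|\ge\|E\|,\qquad\nabla_w\hat\phi=\nabla\phi+O(\|E\|^2).$$
Hence $\hat\phi$ is blocking if $\phi$ is blocking, and open if $\phi$ is open. Use the single constraint $\hat\phi\le0$. In the first case $x^*$ is a strict local minimizer. In the second it is not CC-AM-stationary, by (4). ∎

The property $\mathcal T$ need not be defined through sequences or derivatives. It may use all the coefficients of the problem in any way. Deleting the added variable gives the same theorem for PAKKT and AKKT in nonlinear programming.

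## 4 A Lower Bound for Constraint Qualifications

For constraint qualifications, the quadratic lift yields coNP-hardness. The quartic below is of the kind used by Murty and Kabadi [22].

**Theorem 4.1** *Every CC-CQ implied by CC-PAM-regularity is coNP-hard to decide, already for quadratic inequality constraints.*

*Proof* Given an instance $A$ of Exact Cover, put $w=(t,y)$, $\delta=1/(16L^2)$ and
$$\phi(t,y)=\delta t^4-\sum_{j=1}^Ly_j^2(t-y_j)^2-t^2\|Ay-te\|^2 .$$
Take as constraints the quadratic lift (8) of $\phi$, together with $0\le y_j\le t$ for all $j$. Let $\mathcal K$ be the cone defined by these linear inequalities.

Suppose that there is no exact cover. We first show $\phi\le0$ everywhere. By homogeneity and continuity it suffices to treat $t=1$. If $\sum_jy_j^2(1-y_j)^2<\delta$, each $y_j$ is within $2\sqrt\delta=1/(2L)$ of $\{0,1\}$. The rounded vector violates some equation by at least $1$. Hence $\|Ay-e\|^2\ge1/4\ge\delta$, as required.

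Now assume that, for some objective, $x^*$ is CC-PAM-stationary but not CC-M-stationary. Take the sequence of Lemma 2.1. The equation $a_S(\bar\nu)=0$ splits into a $w$-part and a $p$-part. The point $(t,y)=(2,e)$ satisfies the linear inequalities strictly, so $\bar\nu$ vanishes on them. Therefore $\bar\nu$ is constant and positive on (8). By (3) and Lemma 3.3, $\phi(w^k)>0$, a contradiction. So CC-PAM-regularity holds, by Proposition 2.1.

Suppose instead that $\hat y$ is an exact cover. For $\eta>0$ consider the linear function
$$f=\sum_{\hat y_j=0}y_j+\sum_{\hat y_j=1}(t-y_j)-\eta t .$$
On $\mathcal K$ it equals $\|y-t\hat y\|_1-\eta t$. Since $\phi(1,\hat y)=\delta>0$, for small $\eta$ we have $f\ge0$ on $\mathcal K\cap\{\phi\le0\}$. By Lemma 3.3, $x^*$ is a local minimizer of $f$.

If $x^*$ were CC-M-stationary, the $w$-part of the multiplier equation would give $f\ge0$ on all of $\mathcal K$. But $f(1,\hat y)=-\eta$. So no CC-CQ holds at $x^*$.

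The given CC-CQ thus holds exactly when there is no exact cover. ∎

Without the sign requirements, quadratic constraints behave differently.

**Theorem 4.2** *Consider instances with any number of quadratic constraints.*

1. *There is a condition that holds at every local minimizer, implies CC-AM-stationarity, and is decided by polynomially many linear programs and exact arithmetic operations. No bound on the bit size of the intermediate data is asserted.*
2. *There is a CC-CQ that is implied by CC-AM-regularity and is decidable in BPP.*

*Proof* Write $Q(\nu)=\sum_i\nu_i\nabla^2c_i$. Start from $V=V_0=\{d:d_Z=0\}$ and repeat the following step, which resembles facial reduction.

> If some $\hat\nu\in\mathcal N$ satisfies $P_Va(\hat\nu)=0$ and $H:=P_VQ(\hat\nu)P_V\ne0$, replace $V$ by $V'=V\cap\ker H$. Otherwise stop.

Any fixed rule for choosing $\hat\nu$ may be used. The dimension drops in each step, so the procedure stops at some $V_*$ after at most $\kappa$ steps. A suitable $\hat\nu$ is found, or shown not to exist, by at most $2n^2$ linear programs, each prescribing the value $1$ or $-1$ for one entry of $H$. Put $\mathcal C(V)=a(\mathcal N)+V^\perp$. Note that CC-M-stationarity means $-b\in\mathcal C(V_0)$.

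(1) We use the condition $-b\in\mathcal C(V_*)$.

Let $x^*$ be a local minimizer. Then $0$ is a local minimizer of the nonlinear program restricted to $V_*$. Every $\hat\nu\in\mathcal N$ with $P_{V_*}a(\hat\nu)=0$ has $\sum_i\hat\nu_ic_i\equiv0$ on $V_*$. So the restricted program satisfies the constant positive linear dependence condition, which is a constraint qualification [6]. Its KKT condition is $-b\in\mathcal C(V_*)$.

It remains to show that the condition implies CC-AM-stationarity. Say that $\mathrm{AM}(V)$ holds if $P_Vr(\nu^k,d^k)\to0$ for some $\nu^k\in\mathcal N$ and some $d^k\to0$ in $V$. Our condition gives $\mathrm{AM}(V_*)$ with constant sequences, and $\mathrm{AM}(V_0)$ is CC-AM-stationarity. It suffices to prove that $\mathrm{AM}(V')$ implies $\mathrm{AM}(V)$ in each step.

Take $d\in V'$ and $\nu\in\mathcal N$. The range of $H$ is the orthogonal complement of $V'$ in $V$. So there is $\xi\in V$ with $H\xi=-(P_V-P_{V'})r(\nu,d)$. Using $Hd=0$ and $P_Va(\hat\nu)=0$, we obtain for $T>0$
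$$P_V\,r(\nu+T\hat\nu,\ d+\xi/T)=P_{V'}r(\nu,d)+P_VQ(\nu)\xi/T .$$
Choosing $T$ large for each term of the sequence proves the implication.

(2) We use the property $\mathcal C(V_*)=\mathcal C(V_0)$, which does not depend on $f$. By the proof of (1) it is a CC-CQ. Under CC-AM-regularity, (1) and Proposition 2.1 give $\mathcal C(V_*)\subseteq\mathcal C(V_0)$, and the reverse inclusion always holds.

Let $W$ be the lineality space of $\mathcal C(V_0)$. The property is equivalent to $V_*^\perp\subseteq W$. We may therefore reject as soon as $V^\perp\not\subseteq W$.

By linear programming on the input data, find $\nu^0\in\mathcal N$ with $P_{V_0}a(\nu^0)=0$ and with as many positive inequality components as possible. Let $J$ consist of these indices and all equality indices.

If $\nu\in\mathcal N$ and $a(\nu)\in W$, then $P_{V_0}a(\nu+\nu')=0$ for some $\nu'\in\mathcal N$. By maximality, $\nu$ is supported in $J$. Conversely, every vector supported in $J$ enters $\mathcal N$ after a large multiple of $\nu^0$ is added. Hence
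$$W=V_0^\perp+\operatorname{span}\{\nabla c_i(0):i\in J\}.$$

Use $\nu^0$ in the first step if its matrix $H$ is nonzero. From then on, $P_Va(\nu^0)=0$ and $P_VQ(\nu^0)P_V=0$. While $V^\perp\subseteq W$, every admissible $\hat\nu$ is supported in $J$. Its sign constraints can be ignored, since adding a multiple of $\nu^0$ changes neither $P_Va(\hat\nu)$ nor $H$.

Each further step thus only has to examine a basis of $\{\nu\in\mathbb R^J:P_Va(\nu)=0\}$. This, the update of $V$ and the test $V^\perp\subseteq W$ are all done by Gaussian elimination. Fact (F3) completes the proof. ∎

Thus, for quadratic constraints and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, CC-AM-regularity can be weakened to an efficiently checkable constraint qualification and CC-PAM-regularity cannot.

## 5 Complexity with a Fixed Number of Quadratic Constraints

The quadratic lift uses many constraints. With a fixed number of them, CC-PAM-stationarity does have a tractable strengthening.

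**Definition 5.1** The point $x^*$ is *CC-EAM-stationary* (exterior approximately M-stationary) if it has a CC-AM sequence such that, for all $k$,

- for each $i$, either $\nu_i^k=0$ or $\nu_i^kc_i(d^k)>0$;
- $\gamma_Z^k=\rho_kd_Z^k$ for some $\rho_k>0$.

Passing to a subsequence shows that this implies CC-PAM-stationarity. Every local minimizer satisfies it. Indeed, the penalty argument of [23, Theorem 3.1] produces the multipliers $\rho_kg(x^k)_+$, $\rho_kh(x^k)$ and $\rho_kx_Z^k$. Conditions that retain the form of penalty multipliers are known [5, 9]. Our interest is in the complexity of this one.

The upper bounds rest on the following lemma. Its proof adapts the method of Barvinok [7] and Grigoriev and Pasechnik [16] to parameters and sign constraints.

**Lemma 5.1** *Fix integers $s$ and $m$ and a bound on all degrees. Let $\psi(\epsilon,\omega)$ be a quantifier-free formula in $\epsilon$ and $\omega\in\mathbb R^s$. Let $q_1,\dots,q_m$ be polynomials in $(\epsilon,\omega,d)$ that are quadratic in $d\in\mathbb R^n$, with $q_1=\|d\|^2-\epsilon$. All coefficients are rational. Let $\sigma\in\{-1,0,1\}^n$. Deciding whether the system*
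$$\psi(\epsilon,\omega),\qquad q_i(\epsilon,\omega,d)<0\ \ (i\le m),\qquad\sigma_jd_j\ge0\ \ (j\le n) \tag{9}$$
*has solutions with arbitrarily small $\epsilon>0$ is in NP. For $\sigma=0$ it is in P.*

*Proof* Fix $(\epsilon,\omega)$ for which (9) is solvable. Put
$$D_i=\operatorname{diag}(1^{i-1},\dots,n^{i-1}),\qquad\tilde q_i=q_i+\tau\,d^TD_id .$$
For small $\tau>0$, the coercive function $\max_i\tilde q_i$ attains a negative minimum subject to the sign constraints. A minimizer $d$ solves (9).

Let $F=\{j:\sigma_j=0\text{ or }d_j\ne0\}$. Then $d$ vanishes outside $F$, and $\sum_i\alpha_i\nabla_F\tilde q_i(d)=0$ for some $\alpha\ne0$. This equation reads $Kd_F=\beta$, where
$$K=\sum_i\alpha_i(\nabla_d^2q_i+2\tau D_i)_{FF},\qquad\beta=-\sum_i\alpha_i\nabla_Fq_i(\epsilon,\omega,0).$$

We claim that, for all but finitely many $\tau$, we have $\dim\ker K<m$ for every $F$ and every $\alpha\ne0$. For each $F$, consider the pairs $(\zeta,[\alpha])\in\mathbb C\times\mathbb P^{m-1}(\mathbb C)$ for which $\sum_i\alpha_i(\zeta\nabla_d^2q_i+2D_i)_{FF}$ has a kernel of dimension at least $m$. They form an algebraic set. Its projection to $\mathbb C$ is algebraic, because projective space is complete. The projection omits $0$, because a nonzero polynomial of degree less than $m$ has fewer than $m$ roots. So it is finite, and taking $\zeta=1/\tau$ proves the claim.

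Choose $\tau$ outside the exceptional set. There is then $J\subseteq F$ with $|J|<m$ such that no nonzero vector of $\ker K$ vanishes on $J$. The matrix $K^2+P_J$ is positive definite, and
$$d_F=(K^2+P_J)^{-1}(K\beta+\xi),\qquad\xi=P_Jd_F. \tag{10}$$

For given $F$ and $J$, formula (10) expresses $d$ as a rational function of the fixed number of variables $(\epsilon,\omega,\tau,\alpha,\xi_J)$. It has degree $O(n)$ and can be computed in polynomial time by interpolating determinants. Substitute it into (9), and require its denominator to be nonzero. Every solution of the resulting system gives a solution of (9).

Hence the set of $\epsilon$ for which (9) is solvable is the union of the corresponding sets for the finitely many pairs $(F,J)$. By (F2), we can decide in polynomial time whether a given one of these sets contains arbitrarily small positive numbers. So $(F,J)$ is an NP certificate. If $\sigma=0$, then $F=\{1,\dots,n\}$, and all $J$ can be enumerated. ∎

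**Theorem 5.1** *Fix $l$, and consider instances with quadratic constraints of which at most $l$ are active.*

1. *CC-AM-stationarity and CC-EAM-stationarity are decidable in polynomial time.*
2. *For $l\le1$, CC-PAM-stationarity is decidable in polynomial time.*
3. *For $l\ge2$, CC-PAM-stationarity is NP-complete. It is NP-hard already for a linear objective, two inequality constraints and $\|x^*\|_0=\kappa$.*

*Proof* (1) The residual $r(\nu,d)$ is affine in $d$. For CC-AM-stationarity, apply Lemma 5.1 with $\sigma=0$, parameter $\nu\in\mathcal N$ and $q_2=\|r_S\|^2-\epsilon$.

For CC-EAM-stationarity, enumerate the at most $2^l$ supports of $\nu$. Use the parameters $\nu\in\mathcal N$, with the given support, and $\rho>0$. Besides $q_1$, use the quadratics $\|r+\rho P_Zd\|^2-\epsilon$ and $-\nu_ic_i(d)$ for $i$ in the support.

(2) First test CC-M-stationarity by linear programming. If it fails, we decide (2)–(3). With no active constraint these cannot hold. For an equality, we treat the two signs of $\bar\nu$ separately. So we may take $\bar\nu=1$ and
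$$c(d)=a^Td+\tfrac12d^TQd.$$
We may assume $a_S=0$, as otherwise (2) fails.

Split $d=(w,z)$, where $z$ consists of the coordinates with $a_j\ne0$. After changing signs, these $a_j$ are negative. Write $(Qd)_S=Rw+Bz$ and $q(w)=c(w,0)$, which is a quadratic form. We seek $\lambda_k\to\infty$ and $(w^k,z^k)\to0$ with
$$\lambda_k(Rw^k+Bz^k)\to-b_S,\qquad z^k\ge0,\qquad c(w^k,z^k)>0. \tag{11}$$
There are two cases, which can be told apart in polynomial time.

*Case i: $q(w^0)>0$ for some $w^0\in\ker R$.* Then (11) is equivalent to solvability of the linear system $Rw+Bz=-b_S$, $z\ge0$. Necessity holds because finitely generated cones are closed. For sufficiency take
$$\lambda_k=k^3,\qquad w^k=w^0/k+w/k^3,\qquad z^k=z/k^3.$$
Then $c(w^k,z^k)=q(w^0)/k^2+O(k^{-3})>0$ for large $k$.

*Case ii: $q\le0$ on $\ker R$.* Decomposing $w$ along $\ker R$ gives $q(w)\le C\|w\|\|Rw\|$. For small $d$ with $z\ge0$ we also have $c(w,z)\le q(w)-c_0\|z\|$. So (11) implies
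$$q(w^k)>0,\qquad\|z^k\|=o(\|Rw^k\|).$$
It follows that $\lambda_kRw^k$ is bounded and $\lambda_kz^k\to0$. Thus (11) remains true with $z^k=0$. This last condition is decided by Lemma 5.1 in the variable $w$, with $\sigma=0$.

(3) *Membership in NP.* Accept if $x^*$ is CC-M-stationary. Otherwise guess the sign vectors of $\bar\nu$ and $-a(\bar\nu)$, and call the latter $\sigma$. Apply Lemma 5.1 with parameters $(\nu,\hat\nu,T)$. Let $\psi$ state that $\hat\nu$ and $-a(\hat\nu)$ have the guessed signs and that
$$\nu,\hat\nu\in\mathcal N,\qquad\|\hat\nu\|^2=1,\qquad T\epsilon>1,\qquad\|\nu-T\hat\nu\|^2<\epsilon T^2 .$$
Besides $q_1$, use the quadratics $\|r_S(\nu,d)\|^2-\epsilon$ and $-\hat\nu_ic_i(d)$ for those $i$ whose guessed sign is nonzero.

A sequence satisfying (2)–(3) gives solutions for every $\epsilon>0$ under the correct guess. Conversely, take solutions with $\epsilon\to0$, and pass to a subsequence along which $\hat\nu\to\bar\nu$. Each entry of $\bar\nu$ and of $-a(\bar\nu)$ either has the guessed sign or is zero. So (2)–(3) hold.

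*Hardness.* Let $A_0,A_1$ be $\kappa\times N$ matrices whose first rows both equal $e^T$, and let $\beta\in\mathbb Q^\kappa$ with $\beta_1>0$. Put $x^*=(e,0,0)$ and $d=(u,z,t)\in\mathbb R^\kappa\times\mathbb R^N\times\mathbb R$. Consider
$$f=-\beta^Tu,\qquad g_i=t^2-e^Tz+u^TA_iz\le0\quad(i=0,1). \tag{12}$$
The point $x^*$ is not CC-M-stationary. We claim that it is CC-PAM-stationary if and only if
$$\big((1-\theta)A_0+\theta A_1\big)z=\beta\quad\text{for some }\theta\in[0,1]\text{ and }z\ge0. \tag{13}$$

Given (13), take $d^k=(0,z/k^3,1/k)$ and $\nu^k=k^3(1-\theta,\theta)$. These satisfy (2)–(3) for large $k$.

Conversely, the $z$-part of $a(\bar\nu)$ is a negative multiple of $e$, so (3) forces $z^k\ge0$. Put $\Lambda_k=\nu_0^k+\nu_1^k$ and $\theta_k=\nu_1^k/\Lambda_k$. Then (2) gives
$$\big((1-\theta_k)A_0+\theta_kA_1\big)\Lambda_kz^k\to\beta .$$
The first row bounds $\Lambda_kz^k$, and a limit point of $(\theta_k,\Lambda_kz^k)$ solves (13).

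It remains to reduce Exact Cover to (13). We use the idea of Pardalos and Vavasis [24] and Matsui [21] that a single product can force many variables to be binary. In nonnegative unknowns, impose $Ay=e$, $s_L=\omega_L=0$ and, for $j=1,\dots,L$,
$$y_j\le1,\quad q_j\ge y_j+s_j-1,\quad4s_{j-1}=3y_j+s_j,\quad16\omega_{j-1}=9y_j+6q_j+\omega_j .$$
Finally, with one more unknown $\zeta$, impose
$$\zeta=1,\qquad s_0=\theta\zeta,\qquad\omega_0=\theta s_0 .$$

An exact cover gives a solution with $q_j=y_js_j$ and $\omega_j=s_j^2$. In it, $\theta$, all unknowns and all slacks lie in $[0,1]$.

Conversely, any solution has $y_js_j-q_j\le y_j(1-y_j)$. For $s_j\le1-y_j$ this follows from $q_j\ge0$. Otherwise it follows from $y_js_j-q_j\le(1-y_j)(1-s_j)$. Hence
$$
\begin{aligned}
16(\omega_{j-1}-s_{j-1}^2)&=9y_j(1-y_j)+6(q_j-y_js_j)+\omega_j-s_j^2\\
&\ge3y_j(1-y_j)+\omega_j-s_j^2 .
\end{aligned}
$$
Therefore $0=\omega_0-s_0^2\ge3\sum_j16^{-j}y_j(1-y_j)$, and $y$ is binary.

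Collect the unknowns, the slacks and one further slack in a vector $z\in\mathbb R^N_+$, and add the first row $e^Tz=N$. This preserves the solutions coming from exact covers, and the system now has the form (13). ∎

**Remark 5.1** In (12), the point $x^*$ is never CC-EAM-stationary, so this condition is strictly stronger than CC-PAM-stationarity. To see this, take a CC-EAM sequence. The first $u$-equation gives $\Lambda_ke^Tz^k\to\beta_1$, so $\Lambda_k\to\infty$. The $z$-equations then give $z^k>0$ for large $k$. Some $g_i$ is positive at $d^k$, so $t_k^2>e^Tz^k/2$, and $\Lambda_kt_k^2$ stays away from zero. But the $t$-equation says $(2\Lambda_k+\rho_k)t_k\to0$, a contradiction.

Near $x^*$, the cardinality constraint in (12) forces $z=0$ and $t=0$, and both inequalities then hold identically. So the NP-hard instances are locally unconstrained linear problems in $u$. Their difficulty is created by the optimality condition.

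## 6 Final Remarks

With a fixed number of quadratic constraints, CC-PAM-stationarity can be strengthened to a necessary condition that is decidable in polynomial time. With an unrestricted number, such a strengthening would solve PosSLP and P-LCP in polynomial time. A polynomial-time constraint qualification implied by CC-PAM-regularity would give $\mathrm P=\mathrm{NP}$.

These results concern exact verification at a given point. They do not affect the convergence theorems of [17, 23], or stopping tests that evaluate a residual at given multipliers. Theorem 3.1 is not an NP-hardness result, since neither PosSLP nor P-LCP is known to be NP-hard.

Two questions remain open here. One is whether Theorem 3.1(2) holds for cubic constraints. The other is whether some condition as in Theorem 4.2(1) can be decided in polynomial time in the bit model.
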